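# An Elementary Proof of the Efficiency Gain in the Common Reducing Subspace Model

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Wang, Zhang and Li (2019) showed that, for Wishart data, the maximum likelihood estimator under their common reducing subspace model is asymptotically normal, with a covariance no larger than that of the sample means. We give a short, self-contained proof in their setting: the matrix size is fixed, the group proportions have positive limits, and the model is fitted at its true, minimal dimension. We write the model as one matrix equation. This equation gives both the convergence rate of the estimated subspace and the linear space in which the estimation error lies to first order. No theory of overparameterized models is needed. The argument covers any fixed number of groups, and also yields the limiting distribution for non-Wishart data with finite second moments.

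**KEY WORDS:** Asymptotic normality; Covariance estimation; Envelope models; Reducing subspace; Wishart distribution.

## 1. Introduction

In this article, we revisit the large-sample theory for jointly estimating the covariance matrices of several populations. Motivated by the comparison of brain networks, Wang et al. (2019) proposed a model in which these matrices differ only within a common reducing subspace. Their main result, Theorem 1, concerns Wishart samples of a fixed dimension, with the minimal subspace dimension known. It gives the normal limit of the maximum likelihood estimator, and shows that the estimator is asymptotically at least as efficient as the sample means. The comparison of covariances is easy once the limit is known. The difficulty lies in the limit itself, because the basis of the subspace is both constrained and unidentified.

We prove this theorem without tracking an estimated basis. The key idea is to consider the vectors of the true subspace that lie within $O_p(n^{-1/2})$ of the fitted subspace. They form a linear space, and this space is itself a common reducing subspace. By minimality, it is the whole true subspace. It then follows quickly that, to first order, the estimation error lies in a fixed linear space and the residual is orthogonal to that space. This approach has three benefits. First, the only calculus applied to the likelihood is one first derivative along an explicit curve. Second, it treats every global maximizer of the likelihood, with no compactness, eigenvalue gap or rank assumption. Third, it uses only the $\sqrt n$-consistency of the sample means, so the non-Wishart limit in Theorem 3 of Wang et al. (2019) follows as well.

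The established route to such results, and the shortest one known to us, is Proposition 4.1 of Shapiro (1986) on overparameterized models; see Cook et al. (2010, 2013) and Osumi et al. (2026). The theorem of Wang et al. (2019) has the form that this proposition delivers. We have not seen their supplementary proof, so our comparison is with this route. Written out in full, it has three components: a consistency argument for minimum discrepancy estimators, a regularity condition and a local reparameterization that remove the redundant parameters, and a second-order analysis of the discrepancy. Its hypotheses also need checking. For instance, Osumi et al. (2026) note that their Gaussian discrepancy violates one of them on the positive definite cone, and so restrict to a compact set. In our proof, a scalar inequality replaces the first component, the minimality argument replaces the second, and the first-order condition replaces the third.

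Several ingredients are borrowed. The view of a constrained estimator as an approximate projection goes back to Chernoff (1954) and underlies Shapiro (1986). Comparing two invariant subspaces through a Sylvester-type identity is the device of Davis and Kahan (1970); see Cai and Li (2017) for a perturbation theory for several matrices. Our use of minimality is related to the description of envelopes by Krylov sequences (Cook et al., 2013). Likelihood equations for a common orthogonal basis appear in Flury (1984). Our contribution is the short proof obtained by using minimality in place of a spectral gap or a regularity condition.

## 2. Model

### 2.1 *Preparations*

The integers $p$ and $K\geqslant 2$ are fixed, and $\|\cdot\|_F$ is the Frobenius norm. The operator $\mathrm{vec}$ stacks the columns of a matrix, and $\mathrm{vech}$ stacks those of its lower triangle. The expansion matrix $E_p$ satisfies $\mathrm{vec}(M)=E_p\mathrm{vech}(M)$ for symmetric $M$. The contraction matrix is the usual one, $C_p=E_p^\dagger$, where $\dagger$ denotes the Moore–Penrose inverse. Thus $2C_p\mathrm{vec}(M)=\mathrm{vech}(M+M^{\mathrm T})$ for every $p\times p$ matrix $M$. We identify a tuple $Y=(Y_1,\ldots,Y_K)$ of symmetric matrices with the vector that stacks $\mathrm{vech}(Y_1),\ldots,\mathrm{vech}(Y_K)$.

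### 2.2 *Common reducing subspace model*

The model of Wang et al. (2019) is

$$
\Delta_k=\Gamma\Omega_k\Gamma^{\mathrm T}+\Gamma_0\Omega_0\Gamma_0^{\mathrm T},\qquad k=1,\ldots,K. \tag{1}
$$

Here $(\Gamma,\Gamma_0)$ is a $p\times p$ orthogonal matrix, $\Gamma$ has $u$ columns, and $\Omega_0,\ldots,\Omega_K$ are symmetric positive definite. As part of their definition, $u$ is the smallest dimension for which such a representation exists. If $u=0$ or $u=p$, empty blocks are omitted. Write $\mathcal S=\mathrm{span}(\Gamma)$, $P=\Gamma\Gamma^{\mathrm T}$ and $Q=I_p-P$.

The next proposition puts the model and its minimality in the form that we use. All proofs are in the Appendix.

**PROPOSITION 1:** (a) Symmetric positive definite matrices $\Delta_1,\ldots,\Delta_K$ have the form (1) for a given orthogonal matrix $(\Gamma,\Gamma_0)$ if and only if

$$
Q\Delta_j=\Delta_kQ\qquad\text{for all } j,k. \tag{2}
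$$

(b) Suppose (1) holds with $u$ minimal. If a subspace $\mathcal L\subseteq\mathcal S$ is invariant under every $\Delta_k$ and contains the columns of every $\Delta_j-\Delta_k$, then $\mathcal L=\mathcal S$.

## 3. Estimation

The data are symmetric matrices $D_{i,k}$, $i=1,\ldots,n_k$, $k=1,\ldots,K$. Let $n=\sum_k n_k$ and $w_k=n_k/n$. Let $\overline D_k$ be the mean of group $k$, and let $\overline D=\sum_k w_k\overline D_k$. The estimator of Wang et al. (2019) is

$$
\widehat\Delta_k=\widehat P\,\overline D_k\widehat P+\widehat Q\,\overline D\,\widehat Q,\qquad \widehat P=\widehat\Gamma\widehat\Gamma^{\mathrm T},\quad \widehat Q=I_p-\widehat P,
$$

where $\widehat\Gamma$ minimizes

$$
\log|G^{\mathrm T}\overline D^{-1}G|+\sum_k w_k\log|G^{\mathrm T}\overline D_kG| \tag{3}
$$

over $G\in\mathbb R^{p\times u}$ with $G^{\mathrm T}G=I_u$. When all $\overline D_k$ are positive definite, (3) is continuous on a compact set, so a minimizer exists. Any measurable choice of minimizer is allowed. The complementary event has probability tending to zero in all results below, and the estimator may be defined arbitrarily there.

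Write

$$
h=(\Delta_1,\ldots,\Delta_K),\qquad \widehat h_{\rm std}=(\overline D_1,\ldots,\overline D_K),\qquad \widehat h_{\rm crs}=(\widehat\Delta_1,\ldots,\widehat\Delta_K).
$$

Let $\mathcal M$ be the set of all tuples $\Sigma=(\Sigma_1,\ldots,\Sigma_K)$ of the form (1) with the given $u$, whether or not $u$ is minimal for them. Up to a positive factor and an additive constant, the negative Wishart log-likelihood is

$$
F(\Sigma)=\sum_k w_k\big\{\mathrm{tr}(\Sigma_k^{-1}\overline D_k)-\log|\Sigma_k^{-1}\overline D_k|-p\big\}.
$$

The following is Proposition 3 of Wang et al. (2019). We include its proof for completeness.

**PROPOSITION 2:** If all $\overline D_k$ are positive definite, then $\widehat h_{\rm crs}$ minimizes $F$ over $\mathcal M$.

## 4. Theory

Throughout this section, model (1) holds, the estimator uses the true minimal $u$, and $w_k\to\pi_k>0$ as $n\to\infty$.

For $d>0$, let $J$ be block diagonal with $k$th block $(d\pi_k/2)E_p^{\mathrm T}(\Delta_k^{-1}\otimes\Delta_k^{-1})E_p$. This is the Fisher information for Wishart data with $d$ degrees of freedom. It defines the inner product

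$$
\langle X,Y\rangle=X^{\mathrm T}JY=\frac d2\sum_k\pi_k\,\mathrm{tr}(\Delta_k^{-1}X_k\Delta_k^{-1}Y_k).
$$

Let $H$ be the gradient matrix of Wang et al. (2019). Its block columns correspond to $\Gamma,\Omega_1,\ldots,\Omega_K,\Omega_0$, and its $k$th block row is

$$
\Big(\,2C_p(\Gamma\Omega_k\otimes I_p-\Gamma\otimes\Gamma_0\Omega_0\Gamma_0^{\mathrm T}),\;\; 0,\ldots,C_p(\Gamma\otimes\Gamma)E_u,\ldots,0,\;\; C_p(\Gamma_0\otimes\Gamma_0)E_{p-u}\Big),
$$

with the middle nonzero block in the position of $\Omega_k$. Put

$$
V=J^{-1},\qquad U=H(H^{\mathrm T}JH)^\dagger H^{\mathrm T}.
$$

We first state the main theorem of Wang et al. (2019), for general $K$.

**THEOREM 1:** *If the $D_{i,k}$ are independent with $D_{i,k}\sim W_p(\Delta_k/d,d)$, then*

$$
\sqrt n(\widehat h_{\rm std}-h)\xrightarrow{D}N(0,V),\qquad \sqrt n(\widehat h_{\rm crs}-h)\xrightarrow{D}N(0,U),
$$

*and $V-U$ is positive semi-definite.*

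To see where the gain comes from, let $\mathcal T$ be the linear space of tuples $Y$ of symmetric matrices such that, for some $B\in\mathbb R^{(p-u)\times u}$ and all $j,k$,

$$
\Gamma_0^{\mathrm T}Y_k\Gamma=B\Omega_k-\Omega_0B,\qquad \Gamma_0^{\mathrm T}(Y_j-Y_k)\Gamma_0=0. \tag{4}
$$

Let $\Pi$ be the projection onto $\mathcal T$ that is orthogonal for $\langle\cdot,\cdot\rangle$. It does not depend on $d$.

**THEOREM 2:** *If $\widehat h_{\rm std}-h=O_p(n^{-1/2})$, then*

$$
\widehat h_{\rm crs}-h=\Pi(\widehat h_{\rm std}-h)+o_p(n^{-1/2}).
$$

Fitting the model therefore removes, to first order, the part of the sampling error that is orthogonal to $\mathcal T$. Theorem 1 follows from this and the central limit theorem, because $\mathcal T=\mathrm{span}(H)$.

Finally, Theorem 2 involves no distributional form, so it also gives the non-Wishart limit of Wang et al. (2019, Theorem 3).

**THEOREM 3:** *Suppose the $D_{i,k}$ are independent, and identically distributed within each group, with mean $\Delta_k$ and finite second moments. Let $W$ be block diagonal with $k$th block $\pi_k^{-1}\mathrm{cov}\{\mathrm{vech}(D_{1,k})\}$. Then*

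$$
\sqrt n(\widehat h_{\rm std}-h)\xrightarrow{D}N(0,W),\qquad \sqrt n(\widehat h_{\rm crs}-h)\xrightarrow{D}N(0,UJWJU).
$$

*If $\mathrm{span}(J^{1/2}H)$ reduces $J^{1/2}WJ^{1/2}$, then $W-UJWJU$ is positive semi-definite.*

The matrix $W$ is positive definite exactly when each $\mathrm{cov}\{\mathrm{vech}(D_{1,k})\}$ is. The proof does not require this.

## Appendix: Proofs

### A1. *Proof of Proposition 1*

(a) Under (1), both sides of (2) equal $\Gamma_0\Omega_0\Gamma_0^{\mathrm T}$. Conversely, multiply (2) by $\Gamma_0^{\mathrm T}$ on the left, and by $\Gamma$ or $\Gamma_0$ on the right. This gives $\Gamma_0^{\mathrm T}\Delta_j\Gamma=0$ and $\Gamma_0^{\mathrm T}\Delta_j\Gamma_0=\Gamma_0^{\mathrm T}\Delta_k\Gamma_0$, which is (1).

(b) Let $Q_{\mathcal L}$ be the orthogonal projection onto $\mathcal L^\perp$. It annihilates $\Delta_j-\Delta_k$. It also commutes with each $\Delta_k$, since $\Delta_k$ is symmetric and leaves $\mathcal L$ invariant. Hence $Q_{\mathcal L}$ satisfies (2). By (a) and minimality, $\dim\mathcal L\geqslant u$. $\square$

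### A2. *Proof of Proposition 2*

For positive definite $S$, the function $\mathrm{tr}(\Omega^{-1}S)+\log|\Omega|$ is smallest at $\Omega=S$. This follows by applying $\lambda-1-\log\lambda\geqslant0$ to the eigenvalues of $\Omega^{-1}S$.

Fix an orthogonal matrix $(G,G_0)$, and let $\Sigma_k=G\Psi_kG^{\mathrm T}+G_0\Psi_0G_0^{\mathrm T}$. Up to a constant, $F(\Sigma)$ equals

$$
\sum_kw_k\big\{\mathrm{tr}(\Psi_k^{-1}G^{\mathrm T}\overline D_kG)+\log|\Psi_k|\big\}+\mathrm{tr}(\Psi_0^{-1}G_0^{\mathrm T}\overline DG_0)+\log|\Psi_0|.
$$

This is minimized at $\Psi_k=G^{\mathrm T}\overline D_kG$ and $\Psi_0=G_0^{\mathrm T}\overline DG_0$. By the Schur complement identity $|G_0^{\mathrm T}\overline DG_0|=|\overline D|\,|G^{\mathrm T}\overline D^{-1}G|$, the minimum is (3) plus a constant. Minimizing over $G$ gives $\widehat h_{\rm crs}$. $\square$

### A3. *Proof of Theorem 2*

Define the error $X=\widehat h_{\rm crs}-h$ and the residual $R=\widehat h_{\rm std}-\widehat h_{\rm crs}$.

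**Step 1: $X$ and $R$ are $O_p(n^{-1/2})$.** The $k$th term in braces in $F(\Sigma)$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda>0$ of $\Sigma_k^{-1}\overline D_k$. Applying $\log x\leqslant x-1$ at $x=\sqrt\lambda$ and at $x=1/\lambda$ gives

$$
(\sqrt\lambda-1)^2\leqslant\lambda-1-\log\lambda\leqslant(\lambda-1)^2/\lambda .
$$

By Proposition 2 and the upper bound, $F(\widehat h_{\rm crs})\leqslant F(h)=O_p(n^{-1})$. By the lower bound, all eigenvalues of $\widehat\Delta_k^{-1}\overline D_k$ are then $1+O_p(n^{-1/2})$. Their reciprocals are the eigenvalues of the symmetric matrix $\overline D_k^{-1/2}\widehat\Delta_k\overline D_k^{-1/2}$, which is therefore $I_p+O_p(n^{-1/2})$. Thus $R$, and hence $X$, is $O_p(n^{-1/2})$.

**Step 2: $\widehat Q-Q=O_p(n^{-1/2})$.** The fitted matrices satisfy (2), that is, $\widehat Q\widehat\Delta_j=\widehat\Delta_k\widehat Q$. Substituting $\widehat\Delta_k=\Delta_k+X_k$ gives the exact identity

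$$
\widehat QX_j-X_k\widehat Q=\Delta_k\widehat Q-\widehat Q\Delta_j\qquad\text{for all }j,k. \tag{5}
$$

By Step 1, $\widehat Q\Delta_j=\Delta_k\widehat Q+O_p(n^{-1/2})$ for all $j,k$. Consider the nonrandom linear space

$$
\mathcal L=\{v\in\mathcal S:\ \widehat Qv=O_p(n^{-1/2})\}.
$$

If $v\in\mathcal L$, then $\Delta_kv\in\mathcal S$ and $\widehat Q\Delta_kv=\Delta_k\widehat Qv+O_p(n^{-1/2})$, so $\Delta_kv\in\mathcal L$. The columns of $\Delta_j-\Delta_k$ lie in $\mathcal S$, and $\widehat Q(\Delta_j-\Delta_k)=O_p(n^{-1/2})$, so they lie in $\mathcal L$. Proposition 1(b) gives $\mathcal L=\mathcal S$, and hence $\widehat Q\Gamma=O_p(n^{-1/2})$. Since $\widehat Q$ and $Q$ are orthogonal projections of equal rank,

$$
\|\widehat Q-Q\|_F^2=2\,\mathrm{tr}(\widehat Q)-2\,\mathrm{tr}(\widehat QQ)=2\|\widehat Q\Gamma\|_F^2=O_p(n^{-1}).
$$

**Step 3: the error is nearly in $\mathcal T$.** By Steps 1 and 2, replacing $\widehat Q$ by $Q$ on the left side of (5) changes it by $O_p(n^{-1})$. Do so, and multiply by $\Gamma_0^{\mathrm T}$ on the left and by $\Gamma$ or $\Gamma_0$ on the right. With $\widehat B=-\Gamma_0^{\mathrm T}\widehat Q\Gamma$ and $\widehat B_0=\Gamma_0^{\mathrm T}\widehat Q\Gamma_0$, we obtain

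$$
\begin{aligned}
\Gamma_0^{\mathrm T}X_j\Gamma&=\widehat B\Omega_j-\Omega_0\widehat B+O_p(n^{-1}),\\
\Gamma_0^{\mathrm T}(X_j-X_k)\Gamma_0&=\Omega_0\widehat B_0-\widehat B_0\Omega_0+O_p(n^{-1}).
\end{aligned}
$$

Taking $j=k$ shows that $\Omega_0\widehat B_0-\widehat B_0\Omega_0$ is itself $O_p(n^{-1})$. So changing the blocks of $X$ by $O_p(n^{-1})$ makes (4) hold exactly. Therefore $X-\Pi X=O_p(n^{-1})$.

**Step 4: the residual is nearly orthogonal to $\mathcal T$.** Fix $Y\in\mathcal T$, with $B$ as in (4), and define the skew-symmetric matrix $A=\Gamma_0B\Gamma^{\mathrm T}-\Gamma B^{\mathrm T}\Gamma_0^{\mathrm T}$. In the basis $(\Gamma,\Gamma_0)$, the symmetric matrix $A\Delta_k-\Delta_kA$ has zero diagonal blocks and lower left block $B\Omega_k-\Omega_0B$. Hence

$$
Y_k=PY_kP+QY_1Q+A\Delta_k-\Delta_kA .
$$

Since $e^{tA}$ is orthogonal, the curve

$$
\Sigma_k(t)=e^{tA}\big(\widehat\Delta_k+t\widehat PY_k\widehat P+t\widehat QY_1\widehat Q\big)e^{-tA},\qquad k=1,\ldots,K,
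$$

lies in $\mathcal M$ for small $|t|$. Its velocity at $t=0$ is

$$
\widehat Y_k=\widehat PY_k\widehat P+\widehat QY_1\widehat Q+A\widehat\Delta_k-\widehat\Delta_kA,
$$

which tends to $Y_k$ in probability by Steps 1 and 2. The function $F\{\Sigma(t)\}$ has a minimum at $t=0$, so

$$
0=-\frac{\mathrm d}{\mathrm dt}F\{\Sigma(t)\}\Big|_{t=0}=\sum_kw_k\,\mathrm{tr}\big(\widehat\Delta_k^{-1}R_k\widehat\Delta_k^{-1}\widehat Y_k\big).
$$

As $R=O_p(n^{-1/2})$, replacing $w_k$, $\widehat\Delta_k^{-1}$ and $\widehat Y_k$ by their limits gives $\langle R,Y\rangle=o_p(n^{-1/2})$. Letting $Y$ run through an orthonormal basis of $\mathcal T$ gives $\Pi R=o_p(n^{-1/2})$.

Steps 3 and 4 yield $X=\Pi(X+R)+o_p(n^{-1/2})$, and $X+R=\widehat h_{\rm std}-h$. $\square$

### A4. *Proofs of Theorems 1 and 3*

We first check that $\mathrm{span}(H)=\mathcal T$. Apply $H$ to the vector that stacks $\mathrm{vec}(Z)$, $\mathrm{vech}(S_1),\ldots,\mathrm{vech}(S_K)$ and $\mathrm{vech}(S_0)$, where $Z\in\mathbb R^{p\times u}$ and the $S_k$ are symmetric. The result is the tuple

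$$
Y_k=L_k+L_k^{\mathrm T}+\Gamma S_k\Gamma^{\mathrm T}+\Gamma_0S_0\Gamma_0^{\mathrm T},\qquad L_k=(Z\Omega_k-\Gamma_0\Omega_0\Gamma_0^{\mathrm T}Z)\Gamma^{\mathrm T}.
$$

Here $\Gamma_0^{\mathrm T}Y_k\Gamma=B\Omega_k-\Omega_0B$ with $B=\Gamma_0^{\mathrm T}Z$ arbitrary, and $\Gamma_0^{\mathrm T}Y_k\Gamma_0=S_0$ is arbitrary and common to all groups. The blocks $\Gamma^{\mathrm T}Y_k\Gamma$ can be set freely through $S_1,\ldots,S_K$. These are exactly the tuples in (4).

Now $\Lambda=J^{1/2}UJ^{1/2}$ is the Euclidean projection onto $\mathrm{span}(J^{1/2}H)$. Consequently,

$$
\Pi=J^{-1/2}\Lambda J^{1/2}=UJ .
$$

*Theorem 3.* The central limit theorem gives the first limit, and Theorem 2 then gives the second. With $M=J^{1/2}WJ^{1/2}$,

$$
J^{1/2}(W-UJWJU)J^{1/2}=M-\Lambda M\Lambda .
$$

Under the reducing condition, the right side equals $(I-\Lambda)M(I-\Lambda)$, which is positive semi-definite.

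*Theorem 1.* For $D\sim W_p(\Delta/d,d)$ and symmetric $S$, the Wishart second moments give $\mathrm{var}\{\mathrm{tr}(SD)\}=(2/d)\,\mathrm{tr}(S\Delta S\Delta)$ (Muirhead, 1982, Section 3.2). Take $S=\Delta_k^{-1}Y_k\Delta_k^{-1}$ in group $k$. Then, for every tuple $Y$,

$$
Y^{\mathrm T}JWJY=\sum_k\Big(\frac{d\pi_k}{2}\Big)^2\frac{2}{d\pi_k}\,\mathrm{tr}(\Delta_k^{-1}Y_k\Delta_k^{-1}Y_k)=Y^{\mathrm T}JY .
$$

Hence $W=J^{-1}=V$, and $UJWJU=UJU=U$ because $\Lambda^2=\Lambda$. Also $M=I$, which every subspace reduces. All three assertions now follow from Theorem 3. $\square$

## References

Cai, Y. and Li, R.-C. (2017). Perturbation analysis for matrix joint block diagonalization. *arXiv preprint arXiv:1703.00591*.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578.

Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B*, 75:851–877.

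Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20:927–960.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46.

Flury, B. N. (1984). Common principal components in k groups. *Journal of the American Statistical Association*, 79:892–898.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Osumi, S., Okazaki, A., and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. *arXiv preprint arXiv:2608.24371*.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association*, 81:142–149.

Wang, W., Zhang, X., and Li, L. (2019). Common reducing subspace model and network alternation analysis. *Biometrics*, 75:1109–1120.
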